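# Positive Correlation of Sequential Multinomial Tests with Applications to Screening and Blocking in Randomized Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

Online experiments are often screened by a sequential test for sample ratio mismatch, and those that fail are discarded. The outcome analysis is therefore reported only when the screen is passed, although its error guarantee is unconditional. We ask whether the guarantee survives this conditioning. Under uniform assignment to any number of groups, we prove that two sequential count tests with Schur-concave acceptance regions have positively correlated acceptance events, whichever units each test reads and in whichever order. The inequality holds at every sample size, extends to constraints on any two laminar families of sets, and is a discrete counterpart of the Gaussian correlation inequality. It follows that the multinomial-Dirichlet test keeps its Type-I error bound, with no correction, among the experiments that pass a screen. The same holds under matched pairs and stratified permuted blocks, even when the blocks are unknown to the analyst and the posterior odds are no longer a supermartingale. For two groups we characterize the set systems that satisfy such an inequality on every subset of units: they are exactly the totally unimodular ones. Examples show that the conclusion fails for three families of constraints and for unequal allocation.

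## 1 Introduction

A sample ratio mismatch (SRM) is a discrepancy between the observed and intended sizes of the treatment groups in an experiment. It is a common symptom of faults in assignment or data collection (Fabijan et al., 2019). Lindon and Malek (2020) proposed to monitor for it with the multinomial-Dirichlet Bayes factor of Good (1967), and bounded the probability of a false alarm by the inequality of Ville (1939). Lindon and Malek (2022) applied the same test to outcomes. If treatment affects neither whether nor when a unit converts, then the group labels of successive conversions are again a multinomial sequence.

An experiment that uses both proposals runs two tests on one set of random labels. The first, which we call the *screen*, reads the units in order of enrollment. The second reads those that convert, in order of conversion, and its verdict is used only if the screen is passed. Let $B$ be the event that the screen is passed and $A$ the event that the outcome test never rejects. Martingale theory bounds $\mathbb P(A^c)$ by the nominal level $u$. The false positive rate among the experiments that are kept is $\mathbb P(A^c\mid B)$. Can passing the screen make a false positive more likely?

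The elementary bound on this rate is $u/\mathbb P(B)$. The loss is small for one lenient screen, but it grows when every country or server is screened separately. It is largest for blocked designs. A permuted block design is simple randomization conditioned on passing the strictest possible screen in every block, so that $\mathbb P(B)$ is exponentially small in the number of blocks. An answer that does not depend on $\mathbb P(B)$ therefore also decides whether a sequential test calibrated for simple randomization can be used unchanged on a blocked experiment.

Earlier work points toward a favorable answer in large samples. Conditioning on a balance check is a form of rerandomization (Morgan and Rubin, 2012), whose fixed-sample asymptotics are developed by Li et al. (2018) and Zhao and Ding (2024). Ignoring stratified blocks typically makes a fixed-sample test conservative (Matts and Lachin, 1988; Kahan and Morris, 2012; Bugni et al., 2018). For sequential monitoring, Plamadeala and Rosenberger (2012) recalibrate the boundary to a known design. The finite-sample comparisons of Hoeffding (1963) and Shao (2000) order expectations of convex functions, which does not order the probabilities of crossing a boundary.

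If the counts were Gaussian, the question would be settled by the theorem of Royen (2014) that symmetric convex sets are positively correlated. That theorem is false for random signs, where the slabs $\{z_1=z_2\}$ and $\{z_1=-z_2\}$ are disjoint, and a normal approximation does not apply to blocks of size two. The closest exact results we know of are two counting bounds of Schrijver (1983, 1998). They amount to positive correlation for perfect balance on two partitions. Sequential tests require nested sets and arbitrary thresholds, and we prove the inequality in that generality.

Section 2 defines the class of events under study. Section 3 states the correlation inequality, derives its consequences for screened and blocked experiments, and determines its exact range for two groups. Section 4 gives examples showing why a martingale argument does not apply and which assumptions cannot be removed. Section 5 relates the result to the combinatorial literature and records what remains open. All proofs are in the appendix.

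## 2 Sequential Multinomial Tests as Balance Events

Let there be $N$ units and $d\ge2$ groups, and let $x_i\in[d]=\{1,\dots,d\}$ be the label of unit $i$. Under $\mathbb P$ the labels are independent with distribution $\boldsymbol\theta_0=(1/d,\dots,1/d)$. Other values of $\boldsymbol\theta_0$ appear only in section 4.3 and appendix section E. For $I\subseteq[N]$, let $\mathbf S_I\in\mathbb N_0^d$ be the vector of group counts among the units of $I$. We write $|\mathbf s|=\sum_j s_j$.

With a Dirichlet$(k\boldsymbol\theta_0)$ prior under the alternative, $k>0$, and unit prior odds, the posterior odds at counts $\mathbf s$ are

$$
O(\mathbf s)=\frac{\operatorname{Beta}(k\boldsymbol\theta_0+\mathbf s)}{\operatorname{Beta}(k\boldsymbol\theta_0)}\prod_{j=1}^d\theta_{0,j}^{-s_j}
=\frac{\prod_{j=1}^d\prod_{m=0}^{s_j-1}(k+m/\theta_{0,j})}{\prod_{m=0}^{|\mathbf s|-1}(k+m)}. \tag{1}
$$

A *reading order* is a list $i_1,i_2,\dots$ of distinct units, not necessarily all of them, that is independent of the labels. Put $J_n=\{i_1,\dots,i_n\}$. Theorem 3.1 of Lindon and Malek (2020) gives

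$$
\mathbb P\big(\exists n: O(\mathbf S_{J_n})\ge 1/u\big)\le u,\qquad 0<u<1. \tag{2}
$$

Call a set $C\subseteq\mathbb N_0^d$ *Schur-concave* if it is invariant under permutations of the coordinates, and if $\mathbf s\in C$ with $s_a>s_b$ implies $\mathbf s-\mathbf e_a+\mathbf e_b\in C$. In words, moving a unit from a larger group to a smaller one never causes a rejection. For $s_a>s_b$, Equation 1 gives

$$
\frac{O(\mathbf s-\mathbf e_a+\mathbf e_b)}{O(\mathbf s)}=\frac{k+d\,s_b}{k+d\,(s_a-1)}\le1,
$$

so the acceptance region $\{\mathbf s:O(\mathbf s)<1/u\}$ is Schur-concave. So are the acceptance regions of Pearson's $\chi^2$ test, the likelihood ratio test, and the test based on $\max_js_j-\min_js_j$.

A *Schur-concave sequential test* consists of a reading order and fixed Schur-concave sets $C_1,C_2,\dots$. It rejects at time

$$
\tau=\inf\{n:\mathbf S_{J_n}\notin C_n\}.
$$

For $d=2$ this class contains every symmetric two-sided boundary on the difference of the counts, whether fully sequential or group sequential.

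More generally, given a family $\mathcal F$ of subsets of $[N]$, a *balance event* for $\mathcal F$ is an event

$$
\{\mathbf S_I\in C_I\ \text{ for all } I\in\mathcal F\}, \tag{3}
$$

where each $C_I$ is Schur-concave. The family is *laminar* if any two of its members are nested or disjoint, and we then call (3) a *laminar balance event*. For a fixed reading order, $\{\tau>n\}$ is a laminar balance event because the sets $J_1,\dots,J_n$ are nested. So is the event that separate Schur-concave sequential screens are passed in each of several disjoint segments.

## 3 Theoretical Results

The main result places no restriction on how the two families overlap.

**Theorem 3.1.** (Multinomial Correlation Inequality)
*Let $A$ and $B$ be balance events for laminar families $\mathcal L_1$ and $\mathcal L_2$ on $[N]$. Then*

$$
\mathbb P(A\cap B)\ge\mathbb P(A)\,\mathbb P(B). \tag{4}
$$

*More precisely, for $G\subseteq[N]$ let $\mathbf x^G$ be obtained from $\mathbf x$ by redrawing the labels outside $G$ independently and uniformly. Then $\pi(G)=\mathbb P(\mathbf x\in A,\ \mathbf x^G\in B)$ is nondecreasing in $G$.*

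Equation 4 is the comparison of $G=[N]$ with $G=\emptyset$. It extends to infinite horizons by taking decreasing limits of events.

The proof is in appendix sections A and B. We give the two events independent copies of the labels and then identify the copies one unit at a time. Each step reduces to a comparison of two counts of sign vectors, $N_+$ and $N_-$. Splitting a pair of sign vectors into the coordinates where they agree and those where they differ gives $N_+(N_+-1)\ge N_-(N_--1)$ by induction. This proves $N_+\ge N_-$ unless $N_+=0$ and $N_-=1$, and laminarity excludes that one case.

The first corollary answers the question of section 1.

**Corollary 3.1.** (Type-I Error after Screening)
*Let $B$ be a laminar balance event of positive probability, and let $\tau$ be the rejection time of a Schur-concave sequential test. Then*

$$
\mathbb P(\tau\le n\mid B)\le\mathbb P(\tau\le n)\quad\text{for all } n. \tag{5}
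$$

*In particular, for every reading order, every $k>0$ and every $u\in(0,1)$,*

$$
\mathbb P\big(\exists n:O(\mathbf S_{J_n})\ge1/u\ \big|\ B\big)\le u. \tag{6}
$$

The screen does not have to be a valid test. A $\chi^2$ test repeated after every unit without correction discards too many sound experiments, but Equation 6 still holds for those that remain.

**Remark 3.1.** The outcome test may be stopped at any time, but the horizon of the screen must not depend on it. If a significant outcome switches the screen off, then experiments that reject have fewer chances to be discarded. The rejection rate among the survivors can then rise even when the two tests are independent.

Since $\mathbb P(B)$ does not appear in these bounds, $B$ can describe the design itself. Call a distribution $\mathbb Q$ on $[d]^N$ a *laminar design* if it is a mixture of distributions $\mathbb P(\cdot\mid B)$ with $B$ a laminar balance event. Under equal allocation this class includes:

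- complete randomization and matched pairs;
- stratified permuted blocks with fixed or random block sizes, where an unfinished block is completed with units that are never read;
- the maximal procedure of Berger et al. (2003), run separately in each stratum.

**Corollary 3.2.** (Blocked Designs)
*Under every laminar design $\mathbb Q$, every Schur-concave sequential test satisfies*

$$
\mathbb Q(\tau\le n)\le\mathbb P(\tau\le n)\quad\text{for all } n.
$$

*In particular, Equation 2 holds with $\mathbb Q$ in place of $\mathbb P$.*

Simple randomization is thus the least favorable laminar design, simultaneously for every such test and every horizon. The analyst need not know the strata or the block sizes. Records from different strata may be interleaved, delayed or lost in any way that is independent of the labels.

We next turn to estimation, where treatment may have arbitrary effects. Let $t_i(j)\in[0,\infty]$ be the fixed time at which unit $i$ would convert if assigned to group $j$, and put

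$$
m_j(t)=\#\{i:t_i(j)\le t\},\qquad Y_j(t)=\#\{i:x_i=j,\ t_i(j)\le t\}.
$$

The first quantity counts the conversions that would have occurred by time $t$ had every unit been in group $j$. The second is observed. Lindon and Kallus (2026) give asymptotic confidence sequences for such estimands under independent assignment, by ordering the units according to $t_i(j)$. Their ordering combines with Theorem 3.1 as follows.

**Corollary 3.3.** (Confidence Sequences)
*Let $M_{j,t}(u)=\{|\mathbf s|:\mathbf s\in\mathbb N_0^d,\ s_j=Y_j(t),\ O(\mathbf s)<1/u\}$. For every group $j$ and every laminar design $\mathbb Q$, including simple randomization conditioned on passing a screen,*

$$
\mathbb Q\big(m_j(t)\in M_{j,t}(u)\ \text{ for all } 0\le t<\infty\big)\ge1-u.
$$

Finally, we ask how far the inequality extends beyond two laminar families. For two groups there is a complete answer. Recall that a matrix is *totally unimodular* if all its square submatrices have determinant $0$, $1$ or $-1$.

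**Theorem 3.2.** (Characterization for Two Groups)
*Let $d=2$ and let $\mathcal F$ be a family of subsets of $[N]$. The following are equivalent.*

1. *The incidence matrix of $\mathcal F$ is totally unimodular.*
2. *For every $V\subseteq[N]$, any two balance events for $\{I\cap V:I\in\mathcal F\}$ satisfy Equation 4.*

The proof is in appendix section D. The family of all intervals of $[N]$ is totally unimodular. Theorem 3.2 therefore also covers screens that examine every moving window of the enrollment sequence. The probability of passing any collection of window checks is at least the product of the probabilities of passing each.

## 4 Examples

In the first two examples $d=2$ and the prior is uniform, so that $O(s_1,s_2)=2^{n}s_1!\,s_2!/(n+1)!$ with $n=s_1+s_2$.

### 4.1 Loss of the Martingale Property

Read four units in their natural order, and condition on the laminar balance event $\{x_1\ne x_4\}$. The first three labels remain independent and uniform, so the odds at time 3 have mean one. These labels now determine $x_4$.

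Stop at time 3 unless $x_2=x_3\ne x_1$, and in that case stop at time 4. The exception has probability $1/4$, and it raises the odds from $O(2,1)=2/3$ to $O(3,1)=4/5$. The stopped odds have mean

$$
1+\frac14\left(\frac45-\frac23\right)=\frac{31}{30}.
$$

Hence the odds are not dominated by any nonnegative supermartingale that starts at one in the filtration of the observed labels. Equation 6 holds although the argument for Equation 2 no longer applies.

### 4.2 Crossed Strata

Take 15 units and two blocking factors. The first pairs the units as $\{1,2\},\{3,4\},\dots,\{13,14\}$, and the second as $\{2,3\},\{4,5\},\dots,\{14,15\}$. Conditional on balance in all of these pairs, the labels alternate, although each is still marginally uniform. A test that reads units $1,3,\dots,15$ sees eight equal labels and reaches odds $2^8/9>20$. At level $0.05$ it rejects with probability one.

Conditioning on either factor alone is covered by Corollary 3.2. The example shows that Theorem 3.1 does not extend to three laminar families.

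### 4.3 Unequal Allocation

Equal allocation cannot be dropped from Corollary 3.1, even when both priors are centered at the null.

**Proposition 4.1.** *Let $0<v\le u<1$. There exist $N$, $k$, $k'$ and $\boldsymbol\theta_0=(1-\varepsilon,\varepsilon)$ with the following property. Let the labels be independent with distribution $\boldsymbol\theta_0$, and let both tests read units $1,\dots,N$ in order. Given that the level-$v$ screen with prior Dirichlet$(k\boldsymbol\theta_0)$ is passed, the level-$u$ test with prior Dirichlet$(k'\boldsymbol\theta_0)$ rejects with probability greater than $u$.*

In the construction, given in appendix section E, the second test spends nearly all of its level on the event that the small group is empty. The screen tolerates this event but rejects when the small group is too large.

When an unequal allocation is implemented by merging equally likely hash buckets, the guarantees of section 3 are recovered by running both tests on the bucket counts.

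## 5 Discussion

Under equal allocation, passing a laminar screen cannot raise the false positive rate of a Schur-concave sequential test, and neither can blocking. The proof uses the shape of the acceptance regions and not the way in which they were calibrated.

Theorem 3.1 can also be read as a counting bound. Let the units be the edges of a $d$-regular bipartite graph on $2n$ vertices. The sets of edges at the vertices on either side form a partition. Requiring perfect balance on both partitions shows that the graph has at least $(d!^2/d^d)^n$ proper $d$-edge-colorings, which is a theorem of Schrijver (1998). Taking $d=2$ and letting the units be the half-edges of a graph with even degrees gives the lower bound of Schrijver (1983) on Eulerian orientations. To our knowledge, the extension to nested sets and arbitrary Schur-concave constraints is new, as is the characterization in Theorem 3.2.

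The ingredients of the proof have precedents. Passing to the sum and difference of two copies is the duplication method of statistical mechanics (Ginibre, 1970). Its Gaussian form is used by Nakamura and Tsuji (2024), and in the proof of Royen's theorem by Milman (2025). Working with two labels at a time is familiar from recoloring arguments, and Csikvári and Lin (2017) prove a related correlation inequality for vertex colorings of bipartite graphs. What is specific to signs is that the sum and the difference have disjoint supports. Duplication then lowers the dimension, so an induction can take the place of the central limit theorem.

We leave two questions open. We do not know whether total unimodularity suffices in Theorem 3.2 when $d\ge3$. Also, Proposition 4.1 concerns screening, and it does not decide whether the centered Dirichlet test keeps level $u$ under stratified permuted blocks with unequal allocation.

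## A Sign Vectors under Two Laminar Families

For $\mathbf z\in\{-1,1\}^V$ and $I\subseteq V$, write $z(I)=\sum_{i\in I}z_i$. Families are indexed, so they may contain repeated or empty sets, and each member carries its own constraint. Intersecting every member with a fixed set preserves laminarity.

We will use the following *parity observation*. If some sign vector satisfies $|z(I)|\le c$, then so does every sign vector with $|z(I)|\le1$. Indeed, $z(I)\equiv|I|\pmod2$, so the latter vectors attain the least possible value of $|z(I)|$.

The first lemma is a classical form of the total unimodularity of two laminar families (Edmonds, 1970).

**Lemma A.1.** *If $\mathcal L_1$ and $\mathcal L_2$ are laminar families on a finite set $V$, there is $\mathbf z\in\{-1,1\}^V$ with $|z(I)|\le1$ for every member $I$ of either family.*

*Proof.* Visit the members of $\mathcal L_1$ in order of nondecreasing size. On reaching $I$, pair off its unpaired elements, leaving at most one. Every earlier member is contained in $I$ or disjoint from it, so no earlier pair has exactly one element in $I$. Thus $I$ is a union of pairs and at most one further element.

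This produces a matching on $V$, and the same procedure produces a second matching from $\mathcal L_2$. Every cycle in the union of two matchings alternates between them and so has even length. The union is therefore bipartite. Give its two sides opposite signs. Every pair then sums to zero, and the claim follows. ∎

**Lemma A.2.** (Agreement of Two Coordinates)
*Let $p,q$ be distinct elements of a finite set $V$. Let $\mathcal L_1$ be a laminar family of subsets of $V\setminus\{q\}$, and $\mathcal L_2$ a laminar family of subsets of $V\setminus\{p\}$. Give each member $I$ of either family a real bound $c_I$, and put*

$$
\Omega=\{\mathbf z\in\{-1,1\}^V:|z(I)|\le c_I\text{ for all } I\},\qquad
N_\pm=\#\{\mathbf z\in\Omega:z_p=1,\ z_q=\pm1\}.
$$

*Then $N_+\ge N_-$.*

*Proof.* We first show that

$$
\Omega\ne\emptyset\ \Longrightarrow\ N_+\ge1. \tag{7}
$$

Replace $q$ by $p$ in the members of $\mathcal L_2$. The family remains laminar because none of its members contained $p$. Apply Lemma A.1 on $V\setminus\{q\}$, extend the resulting vector by $z_q=z_p$, and negate it if necessary so that $z_p=1$. It satisfies $|z(I)|\le1$ for every member of the original families. If $\Omega\neq\emptyset$, the parity observation places it in $\Omega$, which proves (7).

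We now use strong induction on $|V|$. Fix $\sigma\in\{+,-\}$ and consider an ordered pair of distinct vectors $\mathbf z,\mathbf z'$ with $z_p=z'_p=1$ and $z_q=z'_q=\sigma1$. They differ on a nonempty set $D\subseteq V\setminus\{p,q\}$. They can be written uniquely as $\mathbf z=(\mathbf v,\mathbf w)$ and $\mathbf z'=(\mathbf v,-\mathbf w)$, where $\mathbf v\in\{-1,1\}^{V\setminus D}$ and $\mathbf w\in\{-1,1\}^D$. Since $\max(|a+b|,|a-b|)=|a|+|b|$, both vectors lie in $\Omega$ if and only if

$$
|v(I\setminus D)|\le c_I-|w(I\cap D)|\quad\text{for all } I. \tag{8}
$$

Let $N_\sigma(D,\mathbf w)$ count the solutions $\mathbf v$ of (8) with $v_p=1$ and $v_q=\sigma1$. Counting the ordered pairs gives

$$
N_\sigma(N_\sigma-1)=\sum_{\emptyset\ne D\subseteq V\setminus\{p,q\}}\ \sum_{\mathbf w\in\{-1,1\}^D}N_\sigma(D,\mathbf w).
$$

For fixed $D$ and $\mathbf w$, the system (8) satisfies the hypotheses of the lemma on the smaller set $V\setminus D$, and its bounds do not depend on $\sigma$. By induction $N_+(D,\mathbf w)\ge N_-(D,\mathbf w)$. Hence

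$$
N_+(N_+-1)\ge N_-(N_--1). \tag{9}
$$

When $|V|=2$ the sums are empty, so (9) also holds in the base case.

If $N_-\ge2$, then (9) gives $N_+\ge N_-$. If $N_-=1$, then (7) gives it. If $N_-=0$, there is nothing to prove. ∎

## B From Two Groups to Many

We need one property of a Schur-concave set $C$. Fix distinct labels $a,b$, the total $s_a+s_b$, and all other coordinates of $\mathbf s$. Then there is a number $c$ such that

$$
\mathbf s\in C\iff|s_a-s_b|\le c. \tag{10}
$$

If no such vector lies in $C$, take $c=-1$. Otherwise let $c$ be the largest value of $|s_a-s_b|$ attained in $C$. Every vector with a smaller or equal value is reached from a maximizer by transfers from the larger coordinate to the smaller, followed if necessary by exchanging the two.

*Proof of Theorem 3.1.* Fix $G\subseteq[N]$ and $i\notin G$. It suffices to show that $\pi(G\cup\{i\})\ge\pi(G)$.

Introduce a copy $j'$ of each $j\notin G$, and let $V=[N]\cup\{j':j\notin G\}$. The pair $(\mathbf x,\mathbf x^G)$ corresponds to a uniform labeling $\boldsymbol\ell\in[d]^V$, with $\ell_j=x_j$ and $\ell_{j'}=x^G_j$. Let $\mathcal L_2'$ be obtained from $\mathcal L_2$ by replacing each $j\notin G$ with $j'$. Put $p=i$ and $q=i'$. Then $\mathcal L_1$ is a laminar family on $V\setminus\{q\}$ and $\mathcal L_2'$ is a laminar family on $V\setminus\{p\}$. The event $E=\{\mathbf x\in A,\ \mathbf x^G\in B\}$ imposes one Schur-concave constraint on the counts of $\boldsymbol\ell$ in each member of these families.

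Let $t_{ab}$ be the number of labelings in $E$ with $\ell_p=a$ and $\ell_q=b$. Adding $i$ to $G$ amounts to conditioning on $\ell_p=\ell_q$, so

$$
\pi(G)=d^{-|V|}\sum_{a,b}t_{ab},\qquad \pi(G\cup\{i\})=d^{\,1-|V|}\sum_at_{aa}. \tag{11}
$$

Fix $a\ne b$. Partition the labelings with $\ell_p,\ell_q\in\{a,b\}$ into classes according to the set $W=\{j\in V:\ell_j\in\{a,b\}\}$ and the labels outside $W$. Encoding $a$ as $1$ and $b$ as $-1$ identifies each class with $\{-1,1\}^W$.

Within a class, (10) turns the constraint on each member $I$ into one of the form $|z(I\cap W)|\le c_I$. Lemma A.2 therefore applies on $W$. By the symmetry $\mathbf z\mapsto-\mathbf z$, the class contains $2N_+$ labelings of $E$ with $\ell_p=\ell_q$ and $2N_-$ with $\ell_p\ne\ell_q$. Summing over the classes gives

$$
t_{aa}+t_{bb}\ge t_{ab}+t_{ba}.
$$

Summing this over all $a<b$ gives $(d-1)\sum_at_{aa}\ge\sum_{a\ne b}t_{ab}$, or equivalently $d\sum_at_{aa}\ge\sum_{a,b}t_{ab}$. By (11), $\pi(G\cup\{i\})\ge\pi(G)$.

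Finally, $\pi(\emptyset)=\mathbb P(A)\mathbb P(B)$ and $\pi([N])=\mathbb P(A\cap B)$. ∎

## C Conditional Error and Coverage Bounds

*Proof of Corollary 3.1.* Condition on the reading order, which leaves the distribution of the labels unchanged. The event $\{\tau>n\}$ is then a laminar balance event, and Theorem 3.1 gives

$$
\mathbb P(\tau>n,\ B)\ge\mathbb P(\tau>n)\,\mathbb P(B).
$$

Averaging over the reading order and taking complements proves (5). For (6), take $C_n=\{\mathbf s:O(\mathbf s)<1/u\}$ for every $n$, apply (5) with $n=N$, and use (2). ∎

*Proof of Corollary 3.2.* For a fixed reading order, (5) holds for each component $\mathbb P(\cdot\mid B)$ of the mixture, and its right side does not depend on $B$. Average first over the components and then over the reading order. ∎

*Proof of Corollary 3.3.* Read the units in order of $t_i(j)$, breaking ties by index. This order does not depend on the labels. By Corollary 3.2, with $\mathbb Q$-probability at least $1-u$ we have $O(\mathbf S_{J_n})<1/u$ for all $n$. This includes $n=0$, where the odds equal one.

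For each $t$, the set $\{i:t_i(j)\le t\}$ is $J_n$ with $n=m_j(t)$. Its count vector $\mathbf s$ has $|\mathbf s|=m_j(t)$ and $s_j=Y_j(t)$. On the event above, this vector shows that $m_j(t)\in M_{j,t}(u)$. ∎

## D Totally Unimodular Families

The theorem of Ghouila-Houri (1962) states that a matrix is totally unimodular if and only if every set of its columns can be given signs so that the signed sum has all entries in $\{-1,0,1\}$. Statement 1 of Theorem 3.2 is therefore equivalent to the following:

$$
\text{for every } V\subseteq[N] \text{ there is } \mathbf z\in\{-1,1\}^V \text{ with } |z(I\cap V)|\le1 \text{ for all } I\in\mathcal F. \tag{12}
$$

Encode the two labels as signs. By (10), the balance events for $\{I\cap V:I\in\mathcal F\}$ are exactly the sets

$$
\{\mathbf z\in\{-1,1\}^V:|z(I\cap V)|\le c_I\text{ for all } I\in\mathcal F\}.
$$

Call these the balance events on $V$. They are closed under intersection and invariant under $\mathbf z\mapsto-\mathbf z$.

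*Proof of Theorem 3.2.* Suppose statement 2 holds, and fix $V$. Each event $E_I=\{|z(I\cap V)|\le1\}$ is a balance event on $V$ of positive probability. Repeated use of (4) gives $\mathbb P(\bigcap_IE_I)\ge\prod_I\mathbb P(E_I)>0$. This proves (12).

Conversely, assume (12). We use strong induction on $n=|V|$, the case $n=0$ being trivial. Let $n\geq 1$ and let $A,B$ be balance events on $V$, which we may assume nonempty. Put $\rho=\mathbb P(A\cap B)$ and $r=\mathbb P(A)\mathbb P(B)>0$. By the parity observation, the vector in (12) and its negative belong to both events. Thus

$$
\rho\ge2^{1-n}. \tag{13}
$$

For $D\subseteq V$, let $T_D\mathbf z$ be $\mathbf z$ with its signs reversed on $D$. For an event $E$ define

$$
E_D=\{\mathbf z:\mathbf z\in E,\ T_D\mathbf z\in E\},\qquad g_E(D)=\mathbb P(E_D).
$$

Suppose $\emptyset\ne D\ne V$, and write $\mathbf z=(\mathbf v,\mathbf w)$ with $\mathbf v$ indexed by $V\setminus D$ and $\mathbf w$ by $D$. As in (8), each of $A_D$ and $B_D$ is defined by constraints of the form

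$$
|v(I\cap(V\setminus D))|+|w(I\cap D)|\le c_I.
$$

For fixed $\mathbf v$ these define a balance event on $D$, and for fixed $\mathbf w$ they define a balance event on $V\setminus D$. Let $(\mathbf v',\mathbf w')$ be an independent copy of $(\mathbf v,\mathbf w)$. Then

$$
\begin{aligned}
g_{A\cap B}(D)&=\mathbb P\big((\mathbf v,\mathbf w)\in A_D,\ (\mathbf v,\mathbf w)\in B_D\big)\\
&\ge\mathbb P\big((\mathbf v,\mathbf w)\in A_D,\ (\mathbf v,\mathbf w')\in B_D\big)\\
&\ge\mathbb P\big((\mathbf v,\mathbf w)\in A_D,\ (\mathbf v',\mathbf w')\in B_D\big)=g_A(D)\,g_B(D).
\end{aligned} \tag{14}
$$

The first inequality is the induction hypothesis on $D$, applied given $\mathbf v$. The second is the induction hypothesis on $V\setminus D$, applied given $\mathbf w$ and $\mathbf w'$. For the two remaining sets $D=\emptyset$ and $D=V$, symmetry gives $g_{A\cap B}(D)=\rho$ and $g_A(D)g_B(D)=r$.

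Now let $D$ be a uniformly random subset of $V$. The vectors $\mathbf z$ and $T_D\mathbf z$ are then independent, so $\mathbb E\,g_{A\cap B}(D)=\rho^2$. Averaging (14) and accounting for the two remaining sets gives

$$
\rho^2-2^{1-n}\rho\ \ge\ \mathbb E[g_A(D)g_B(D)]-2^{1-n}r. \tag{15}
$$

Expand the indicator of $E$ as $\sum_{U\subseteq V}\hat E(U)\prod_{i\in U}z_i$, so that $\hat E(\emptyset)=\mathbb P(E)$. Orthogonality gives $g_E(D)=\sum_U\hat E(U)^2(-1)^{|U\cap D|}$, and hence

$$
\mathbb E[g_A(D)g_B(D)]=\sum_{U\subseteq V}\hat A(U)^2\hat B(U)^2\ge r^2.
$$

Substituting into (15) yields $(\rho-r)(\rho+r-2^{1-n})\ge0$. The second factor is positive by (13) and $r>0$. Therefore $\rho\ge r$. ∎

## E Error Inflation under Unequal Allocation

*Proof of Proposition 4.1.* Put $\lambda=\log(1/u)$. For $\varepsilon\in(0,1)$, let $N$ be the least integer with $(1-\varepsilon)^{N-1}<u$. Let $E$ be the event that all $N$ units fall in group 1. As $\varepsilon\to0$,

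$$
N\varepsilon\to\lambda,\qquad \mathbb P(E)=(1-\varepsilon)^N\to u.
$$

By (1), the final odds of the level-$u$ test on $E$ are

$$
\prod_{m=0}^{N-1}\frac{k'+m/(1-\varepsilon)}{k'+m}.
$$

As $k'\to0$ this tends to $(1-\varepsilon)^{-(N-1)}>1/u$. For each $\varepsilon$, choose $k'$ small enough that the test rejects on $E$.

For the screen take $k=1/\varepsilon$, and let $B$ be the event that it is passed. With this choice $k+m/\varepsilon=k(1+m)$ and $k+m/(1-\varepsilon)=(k-1+m)/(1-\varepsilon)$. For fixed $r\ge0$ the product in (1) telescopes, and as $\varepsilon\to0$,

$$
O(N-r,r)=\frac{(k-1)\,k^r\,r!}{(1-\varepsilon)^{N-r}\prod_{m=N-r-1}^{N-1}(k+m)}
\ \longrightarrow\ \frac{r!}{u\,(1+\lambda)^{r+1}}. \tag{16}
$$

For $r=0$ the limit is less than $1/u\le1/v$. On $E$ the odds of the screen are nondecreasing in time, because each factor $(k+m/(1-\varepsilon))/(k+m)$ is at least one. Hence $E\subseteq B$ for all small $\varepsilon$.

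Next fix $r$ so large that the limit in (16) exceeds $1/v$. For small $\varepsilon$, the screen fails whenever exactly $r$ units fall in group 2. The probability of that event tends to $\delta=e^{-\lambda}\lambda^r/r!>0$. Therefore

$$
\liminf_{\varepsilon\to0}\ \mathbb P(\text{the level-}u\text{ test rejects}\mid B)\ \ge\ \liminf_{\varepsilon\to0}\frac{\mathbb P(E)}{\mathbb P(B)}\ \ge\ \frac{u}{1-\delta}\ >\ u.
$$

Any sufficiently small $\varepsilon$ gives the required example. ∎
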